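# What the Stop-Gradient Buys: Control Guarantees and a Sharp Capacity Threshold for Blockwise Equilibria of Tabular Categorical World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

LeDreamer is a decoder-free world model with $K$ sampled categorical latents. A regularizer protects it from marginal collapse, yet it still needs a stop-gradient to learn control. We explain what the stop-gradient contributes by studying *blockwise equilibria*: encoders that cannot be improved by replacing one categorical distribution and refitting the head. We assume a finite observation set $\mathcal O$, tabular encoders and heads, one step of context, a floor on the code probabilities, and replay data with coverage. For the squared loss on log-probabilities with per-distribution SIGReg, in deterministic worlds with diverse replay, every sufficiently accurate stop-gradient equilibrium yields a near-optimal policy trained purely in imagination, once $K$ exceeds $\log|\mathcal O|$ by logarithmic factors. Without the stop-gradient, some such worlds have equally accurate equilibria that ignore actions and suffer constant regret. For a log-loss variant with $\kappa$ nats per distribution, the guarantee extends to stochastic worlds, and its worst-case threshold is exactly the Shannon capacity of the latent, $K\kappa=\log|\mathcal O|$.

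## 1 Introduction

A decoder-free world model is trained to predict its own representation, so it can lower its loss by making that representation uninformative. Two remedies are common. One detaches the prediction target with a stop-gradient. The other adds a regularizer such as SIGReg, which pushes embeddings toward an isotropic Gaussian (Balestriero & LeCun, 2025).

LeDreamer (Anonymous, 2026) uses both. Its authors prove that applying SIGReg to each categorical distribution puts a constant price on total collapse. Their experiments then show that this is not enough: without the stop-gradient the latents stay informative, but the dynamics respond weakly to actions and returns fall. Their theorem concerns marginal laws and cannot account for this.

This paper asks when a stop-gradient equilibrium is good enough for control. Two obstacles arise. A new feature must displace a block that is already helping to predict something. Widening the latent does not obviously help, because each added block is also an added target.

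We show that sampling noise gives a way around both. If the latent is wide compared with the information it carries, the observations that a sample confuses have nearby codewords. A single new block can magnify these small differences and outperform the average existing block. An equilibrium must therefore have almost nothing left to learn. For tabular models with a probability floor, this gives near-optimal control in deterministic worlds with covering and diverse replay, at a width nearly linear in $\log|\mathcal O|$. The statement is false when the targets are attached.

We then locate the exact width for a log-loss variant with fixed information per block. In the same tabular setting, now allowing stochastic worlds, all equilibria support near-optimal control when $\log|\mathcal O|$ is below the capacity of the latent by much more than $\sqrt K$. The same distance above capacity, some equilibria support nothing better than guessing.

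These results concern the population loss landscape. Blockwise stability is a different requirement from a vanishing gradient, and we make no claim about SGD.

## 2 A Categorical World Model with Detached Targets

**Problem setting.** The world is a Markov decision process with finite observation set $\mathcal O$, finite action set $\mathcal A$, finitely many reward values in $[0,1]$, and discount $\gamma<1$. A policy $\pi$ has return $J(\pi)$ and normalized discounted occupancy $d^\pi$. The optimal return with full observation is $J^*$. Training transitions $(O,A,R,O')$ have $(O,A)\sim\mu$, a fixed law of full support with coverage constant $M$:

$$d^\pi(o)\le M\mu(o,a)\qquad\text{for all }\pi,o,a. \tag{1}$$

**Architecture.** The encoder gives each observation $K$ logit vectors $\ell^{(k)}(o)\in\mathbb R^C$, with $C\ge2$. As in DreamerV3 (Hafner et al., 2023), we mix in a uniform component of weight $\alpha\in(0,1)$:

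$$x_k(o)=(1-\alpha)\,\mathrm{softmax}(\ell^{(k)}(o))+\alpha/C .$$

All probabilities are thus at least $\beta:=\alpha/C$. We call $x_k$ a *block* and $x(o)=(x_k(o))_k$ a *codeword*. The sampled code $Z$ has law $q(z\mid o)=\prod_k x_k(o)_{z_k}$. The prediction head sees $(Z,A)$.

**Training objective.** With the head optimized, the squared objective for a target $Y$ is

$$\mathcal L^{\rm sq}(x;Y)=\mathbb E\big\|Y-\mathbb E[Y\mid Z,A]\big\|^2+\frac\lambda K\sum_{k=1}^K S_k. \tag{2}$$

Here $\lambda\ge0$, and $S_k$ is the population SIGReg statistic of block $k$, with $v$ a uniform unit vector and $\rho$ a finite measure:

$$S_k=\mathbb E_{v}\int\big|\mathbb E e^{it\langle v,\ell^{(k)}(O)\rangle}-e^{-t^2/2}\big|^2\,d\rho(t).$$

The self-prediction target is $Y(x)=(\log x(O'),R)$. Imagination applies a softmax to each predicted block and samples the blocks independently. This is LeDreamer's objective with one step of context, a squared reward loss, no continuation head, and the prediction normalized only when sampling. We measure the diversity of replay by $\chi:=\rho(\mathbb R)\sum_o\mu(o)^2$, which is $\rho(\mathbb R)/|\mathcal O|$ for uniform replay.

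**A log-loss variant.** Let $\nu$ be uniform on the $C$ codes. In place of SIGReg, require every $x_k(o)$ to lie in

$$\mathcal W_\kappa=\{p:\ \min_c p_c\ge\beta,\ \mathrm{KL}(p\|\nu)=\kappa\}.$$

The latent is then a channel of capacity $K\kappa$. A joint head predicts the whole latent transition, which takes finitely many values:

$$\mathcal L^{\log}(x;Y)=H(Y\mid Z,A),\qquad Y(x)=(x(O),R,x(O')). \tag{3}$$

**Equilibria.** An encoder is *$\varepsilon$-stable for $Y$* if $\mathcal L(x';Y)\ge\mathcal L(x;Y)-\varepsilon$ for every $x'$ that differs from $x$ in one block. It is a *stop-gradient $\varepsilon$-equilibrium* if it is $\varepsilon$-stable for its own frozen target $Y(x)$. It is an *attached $\varepsilon$-equilibrium* if instead $\mathcal L(x';Y(x'))\ge\mathcal L(x;Y(x))-\varepsilon$ for all such $x'$.

## 3 Theoretical Analysis

At an equilibrium, each block is worth about as much as the best block that could replace it. The average worth of the blocks is controlled by that of a random linear projection of the codeword. When the sample already confines this projection to a short interval, most of its range is wasted. Passing it through a square wave uses the range better and multiplies its worth by a large constant. These facts are compatible only if the best new block is worth almost nothing.

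**Theorem (control; informal).** *In the setting of Section 2, let the world be deterministic, let $s\ge1$, and let $K\ge c_0(\log|\mathcal O|+s)s$. At every stop-gradient $\varepsilon$-equilibrium of (2), the policy $\hat\pi$ that is optimal in imagination satisfies*

$$J^*-J(\hat\pi)\ \le\ \frac{c_0\sqrt M}{(1-\gamma)^2}\Big[|\mathcal A|\big(K^2\varepsilon+K\lambda\chi+K^3e^{-s}\big)\Big]^{1/4}, \tag{4}$$

*where $c_0$ depends only on $C$ and $\alpha$. See Theorem 3 and Corollary 4 in Appendix A.*

The comparison is with the best policy that sees the true observation, although $\hat\pi$ sees only noisy samples. Theorem 3 also allows $\log|\mathcal O|$ to be replaced by a high-probability bound on the information that the code carries. Distractors that the encoder ignores then cost no width.

For the log loss we use a different move, which relabels the codes of one block independently for each codeword. This preserves the information budget and removes redundancy between blocks. Stability against it implies that decoding errors occur only where the sampled code is nearly incompressible.

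**Theorem (threshold; informal).** *In the setting of Section 2, fix $C\ge3$, $\alpha$, and a value $\kappa$ strictly between $0$ and its maximum. Let $K\to\infty$ with $M,\gamma,|\mathcal A|$ fixed and $0<\varepsilon\le K^{-1/2}$. If $K\kappa-\log|\mathcal O|\gg\sqrt K$, every stop-gradient $\varepsilon$-equilibrium of (3) yields vanishing regret, also in stochastic worlds. If $\log|\mathcal O|-K\kappa\gg\sqrt K$, some two-action world has such an equilibrium at which no policy on sampled codes beats guessing by more than $o(1)$. See Theorem 8 in Appendix B.*

## 4 Evaluating the Role of the Stop-Gradient

Width alone does not give (4). Proposition 5 considers a static background together with one bit that the action flips and the reward reads. An encoder of the background alone has nearly zero SIGReg and nearly zero dynamics loss, and its predictions do not depend on the action.

With targets attached, a block that starts to encode the bit becomes a target that its own noisy sample predicts poorly. In this example the cost exceeds the gain on the reward, so the encoder is stuck, even though a nearly lossless encoder exists. With the stop-gradient, the block collects the gain without paying the cost. This reproduces the pattern reported for LeDreamer without a stop-gradient: informative latents, a low regularizer, weak action sensitivity, and poor returns.

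## 5 Comparison with State-of-the-Art Guarantees

The non-collapse theorems for stop-gradients of Tian et al. (2021), Tang et al. (2023) and Ponce et al. (2026) concern linear encoders. Ni et al. (2024) relate stationary points under detached targets to prediction of the expected next latent, without a finite-capacity analysis. Chen (2026) and Toso et al. (2026) show that regularized objectives can lose control information at a global optimum.

Our results cover arbitrary nonlinear encoders and every blockwise equilibrium. They bound the return of the resulting agent and, for (3), identify the exact capacity required. The linear results have an advantage that ours lack: they follow the gradient dynamics.

## 6 Related Work

**Latent models and control.** Accurate latent prediction is known to imply good control (Gelada et al., 2019). Our final steps use the simulation lemma (Kearns & Singh, 2002) and the telescoping of Bellman residuals (Xie & Jiang, 2020). The new part is the proof that equilibria are accurate.

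**Coding and local optimality.** Folding a signal that the receiver knows approximately is the idea of Wyner & Ziv (1976), and Boufounos (2012) quantizes random projections with square waves. Submodularity gives constant-factor guarantees at equilibria (Vetta, 2002), but information about a prediction target need not be submodular in the blocks. Lemma 6 adapts the $\sqrt K$ bound on the total influence of a monotone function (O'Donnell, 2014). Leave-one-out arguments prove that Reed–Muller codes achieve capacity (Kudekar et al., 2017; Reeves & Pfister, 2024). Those proofs rely on the structure of the code, where ours relies on stability.

## 7 Conclusion

In a tabular model with noisy categorical latents and covering replay, the stop-gradient removes the blockwise equilibria that are bad for control, provided the latent is wide enough. Nearly linear width suffices for the squared loss in deterministic worlds with diverse replay. For the log-loss variant the boundary is Shannon capacity. Our constants are too large to be informative at LeDreamer's $K=16$. Longer contexts, restricted networks and gradient dynamics remain open.

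## References

Anonymous. LeDreamer: Bridging the understanding of representation collapse between JEPA and sample-efficient world models. Submitted to ICLR 2027, 2026.

R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.

P. Boufounos. Universal rate-efficient scalar quantization. *IEEE Trans. Inf. Theory*, 2012.

T. Chen. Why JEPA and LeJEPA can fail at every global optimum. arXiv:2612.26987, 2026.

C. Gelada et al. DeepMDP: Learning continuous latent space models for representation learning. *ICML*, 2019.

D. Hafner et al. Mastering diverse domains through world models. arXiv:2301.04104, 2023.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

S. Kudekar et al. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inf. Theory*, 2017.

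T. Ni et al. Bridging state and history representations: Understanding self-predictive RL. *ICLR*, 2024.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

J. Ponce et al. Dual perspectives on non-contrastive self-supervised learning. *ICLR*, 2026.

G. Reeves and H. Pfister. Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity. *IEEE Trans. Inf. Theory*, 2024.

Y. Tang et al. Understanding self-predictive learning for reinforcement learning. *ICML*, 2023.

Y. Tian, X. Chen, and S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. *ICML*, 2021.

L. Toso et al. Preserving unstable modes through inverse dynamics in JEPA world models. arXiv:2610.07540, 2026.

A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.

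A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.

T. Xie and N. Jiang. Q\* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.

## A Why Detached Targets Suffice for Control: The Squared Loss

### A.1 Setting and Assumptions

**Assumption 1 (World).** The world is finite and $\mu$ satisfies (1).

**Assumption 2 (Tabular model).** Blocks and heads are arbitrary functions of their inputs.

**Assumption 3 (Noise).** Given $O$, the $Z_k$ are sampled independently of each other and of the transition, with all probabilities at least $\beta$.

Both appendices use these assumptions. The symbol $\lesssim$ hides factors depending only on $C$ and $\alpha$, and in Appendix B also on $\kappa$. Norms are Euclidean. We write $Z_{-k}$ for the code without block $k$, and $\mathbb E_{-k}$ and $\mathrm{Cov}_{-k}$ condition on $(Z_{-k},A)$.

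Let $Y\in\mathbb R^n$ be any function of the transition with coordinates bounded in absolute value by $B:=1+\log(1/\beta)$. Put

$$f=\mathbb E[Y\mid O,A],\qquad g=\mathbb E[f\mid Z,A],\qquad g_{-k}=\mathbb E_{-k}f .$$

The excess risk is $\mathcal E=\mathbb E\|f-g\|^2$. Deleting block $k$ raises the risk by $W_k=\mathbb E\|g-g_{-k}\|^2$. For a feature $b:\mathcal O\to\mathbb R$, define the quadratic form

$$\mathcal G(b)=\mathbb E\big\|\mathrm{Cov}(f,b(O)\mid Z,A)\big\|^2,\qquad \mathcal G^*=\max_{|b|\le1}\mathcal G(b).$$

The information density of the code is $\iota=\log\big(q(Z\mid O)/P(Z\mid A)\big)$. Since $\iota\le-\log\mu(O\mid A)$,

$$P(\iota>L)\le|\mathcal O|e^{-L}. \tag{5}$$

### A.2 What a Block Is Worth

**Intuition.** Any bounded feature can be written into a fresh block with nearly Gaussian logits. SIGReg hardly objects, so only the worth of the old block prevents the replacement.

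**Lemma 1 (Replacement).** *If $x$ is $\varepsilon$-stable for $Y$ under (2), then $\mathcal G^*\lesssim W_k+\varepsilon+\lambda\chi/K$ for every $k$.*

*Proof.* Fix $|b|\le1$ and put $\bar b=\mathbb E b(O)$. Independently for each $o$, draw new logits for block $k$ with density

$$1+\tfrac12\big(b(o)-\bar b\big)\,\mathrm{sign}(\ell_1)$$

relative to $\mathcal N(0,I_C)$. The $\mu$-mixture of these laws is exactly $\mathcal N(0,I_C)$. Each value of the new block's characteristic function is therefore an unbiased estimate of the Gaussian value, with variance at most $\sum_o\mu(o)^2$. The new $S_k$ thus has expectation at most $\chi$.

Let $w(o)$ be the expectation of the new distribution at $o$. Its first coordinate is $1/C+\theta(b(o)-\bar b)$, where

$$\theta=\tfrac{1-\alpha}2\,\mathbb E_{\ell\sim\mathcal N(0,I)}\big[\mathrm{softmax}(\ell)_1\,\mathrm{sign}(\ell_1)\big]>0.$$

The optimized risk is a minimum of functions linear in the block, so it is concave in the block. The expected risk of the random replacement is therefore at most the risk of $w$. Adding a sample from $w(O)$ to $Z_{-k}$ lowers the risk by

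$$\mathbb E\sum_c\frac{\|\mathrm{Cov}_{-k}(f,w_c)\|^2}{\mathbb E_{-k}w_c}\ \ge\ \theta^2\,\mathbb E\|\mathrm{Cov}_{-k}(f,b)\|^2 .$$

Stability holds for every draw, and the old $S_k$ is nonnegative. Hence

$$\theta^2\,\mathbb E\|\mathrm{Cov}_{-k}(f,b)\|^2\le W_k+\varepsilon+\lambda\chi/K\qquad\text{whenever }|b|\le1. \tag{6}$$

To restore the conditioning on $Z_k$, write $p_c=x_k(O)_c$. On the event $Z_k=c$, Bayes' rule gives

$$\mathrm{Cov}(f,b\mid Z,A)=\frac{\mathrm{Cov}_{-k}(f,bp_c)+(g_{-k}-g)\,\mathbb E_{-k}[bp_c]}{\mathbb E_{-k}p_c}.$$

Consequently $\mathcal G(b)\le\frac2\beta\sum_c\mathbb E\|\mathrm{Cov}_{-k}(f,bp_c)\|^2+2W_k$. Apply (6) to each feature $bp_c$. □

### A.3 What Folding Gains

**Intuition.** On an interval of half-width $\omega$, the identity function is, up to a constant, $\omega$ times an average of square waves. The encoder does not know where the head's interval lies. It does not need to, because the average runs over all phases.

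**Lemma 2 (Folding).** *For every encoder, every $\omega>0$ and all $L,s\ge1$,*

$$\frac1K\sum_kW_k\ \le\ 2\omega^2\mathcal G^*+c_1n\Big[\exp\Big(-\frac{\omega^2\beta^4K}{32(L+s)}\Big)+e^{-s}+P(\iota>L)\Big],$$

*where $c_1$ depends only on $C$ and $\alpha$.*

*Proof. Step 1: a random projection.* Let $\varphi_{kc}(o)=1/x_k(o)_c\in[1,1/\beta]$. Reweighting the posterior by $\varphi_{k,Z_k}$ removes the evidence of block $k$, so

$$g_{-k}-g=\frac{\mathrm{Cov}(f,\varphi_{k,Z_k}\mid Z,A)}{\mathbb E[\varphi_{k,Z_k}\mid Z,A]}.$$

Thus $W_k\le\sum_c\mathcal G(\varphi_{kc})$. Put $b_\sigma=K^{-1/2}\sum_{k,c}\sigma_{kc}\varphi_{kc}$, with independent uniform signs $\sigma_{kc}$. As $\mathcal G$ is quadratic,

$$\frac1K\sum_kW_k\le\mathbb E_\sigma\,\mathcal G(b_\sigma). \tag{7}$$

*Step 2: square waves.* Define

$$\mathrm{sq}_t(y)=\mathrm{sign}\,\sin\frac{\pi(y-t)}{2\omega},\qquad \psi_m(y)=\frac12\int_{m-\omega}^{m+\omega}\mathrm{sq}_t(y)\,dt .$$

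We have $\mathrm{sq}_t(y)=\mathrm{sign}(y-t)$ when $|y-t|<2\omega$. Hence $\psi_m(y)=y-m$ when $|y-m|\le\omega$. Since $|\psi_m|\le\omega$ everywhere,

$$|y-m-\psi_m(y)|\le2|y-m|\,\mathbf 1\{|y-m|>\omega\}. \tag{8}$$

Also $\mathrm{sq}_{t+2\omega}=-\mathrm{sq}_t$. Jensen's inequality therefore gives, for every $m$,

$$\big\|\mathrm{Cov}(f,\psi_m(b_\sigma)\mid Z,A)\big\|^2\le\omega^2\cdot\frac1{2\omega}\int_0^{2\omega}\big\|\mathrm{Cov}(f,\mathrm{sq}_t(b_\sigma)\mid Z,A)\big\|^2dt .$$

The right side does not depend on $m$, and its expectation is at most $\omega^2\mathcal G^*$.

Let $\hat O$ be a conditionally independent copy of $O$ given $(Z,A)$. Choose $m=b_\sigma(\hat O)$ and put $V=b_\sigma(O)-b_\sigma(\hat O)$. Bounding the remainder (8) by Cauchy–Schwarz yields

$$\mathcal G(b_\sigma)\le2\omega^2\mathcal G^*+8nB^2\,\mathbb E\big[V^2\mathbf 1\{|V|>\omega\}\big]. \tag{9}$$

Let $D=\sum_k\|x_k(O)-x_k(\hat O)\|^2\le2K$. Given $(O,\hat O)$, the variable $V$ is a sum of independent signs with variance $v\le D/(\beta^4K)$. Its fourth moment is at most $3v^2$. By Cauchy–Schwarz and Hoeffding's inequality,

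$$\mathbb E_\sigma\big[V^2\mathbf 1\{|V|>\omega\}\big]\le3v\,e^{-\omega^2/(4v)}. \tag{10}$$

*Step 3: confused codewords are close.* Given $A=a$, the triple $(O,\hat O,Z)$ has mass

$$\mu(o\mid a)\mu(\hat o\mid a)\,q(z\mid o)q(z\mid\hat o)/P(z\mid a).$$

If both $o$ and $\hat o$ have information density at most $L$ at $z$, this is at most $e^L\mu(o\mid a)\mu(\hat o\mid a)\sqrt{q(z\mid o)q(z\mid\hat o)}$. For probability vectors, $\sum_c\sqrt{p_cp'_c}\le e^{-\|p-p'\|^2/8}$, so the square root sums over $z$ to at most $e^{-D/8}$. Therefore

$$P\big(D>8(L+s)\big)\le2P(\iota>L)+e^{-s}.$$

On this event, bound (10) by $6\beta^{-4}$. Off it, also use $v\le8(L+s)/(\beta^4K)$ in the exponent. Substituting into (9) and (7) proves the lemma. □

### A.4 Main Result: Wide Equilibria Are Accurate

**Theorem 3 (No spurious blockwise optima).** *There is $c_2=c_2(C,\alpha)$ with the following property. If $L,s\ge1$, $K\ge c_2(L+s)s$, and $x$ is $\varepsilon$-stable for $Y$ under (2), then*

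$$\mathcal E^2\ \lesssim\ n^2|\mathcal A|\Big(\varepsilon+\frac{\lambda\chi}K+ne^{-s}+nP(\iota>L)\Big).$$

*Proof.* Average Lemma 1 over $k$, and call its constant $c_3$. Apply Lemma 2 with $\omega^2=1/(4c_3)$ and move the resulting term $\mathcal G^*/2$ to the left. For $c_2=32/(\omega^2\beta^4)$ this gives

$$\mathcal G^*\lesssim\varepsilon+\lambda\chi/K+ne^{-s}+nP(\iota>L).$$

The feature $b=f_j(\cdot,a)/B$ shows that $B^2\mathcal G^*\ge\mathbb E\big[\mathbf 1\{A=a\}\mathrm{Var}(f_j\mid Z,A)^2\big]$. Summing over $j$ and $a$ and applying Cauchy–Schwarz gives $n|\mathcal A|B^2\mathcal G^*\ge\mathcal E^2/n$. □

**Corollary 4 (Control).** *Let the world be deterministic, let $s\ge1$, and let $K\ge2c_2(\log|\mathcal O|+s)s$. Let $x$ be a stop-gradient $\varepsilon$-equilibrium of (2). Every optimal Markov policy $\hat\pi$ of the imagined process, run on codes sampled from real observations, satisfies (4).*

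*Proof.* Here $n=KC+1$ and $Y=f$. Theorem 3 with $L=\log|\mathcal O|+s$, together with (5), gives

$$\mathcal E^2\lesssim|\mathcal A|\big(K^2\varepsilon+K\lambda\chi+K^3e^{-s}\big).$$

Let $\pi$ be any policy that depends on the initial observation $o_0$ and on the codes and actions so far. Start the real and imagined processes from the same $(o_0,z_0)$, and let $\hat J(\pi)$ be the imagined return.

The Hessian of log-sum-exp is at most the identity, so $\mathrm{KL}(p\|\mathrm{softmax}(\hat\ell))\le\frac12\|\log p-\hat\ell\|^2$. By Pinsker's inequality, the real and imagined laws of the next code differ in total variation by at most $\|f(o,a)-g(z,a)\|$. The same quantity bounds the reward error.

Couple the two processes until their codes first differ. The real discounted occupancy of $(o,z,a)$ is at most $d^\pi(o)q(z\mid o)\le M\mu(o,a)q(z\mid o)$. Hence

$$|J(\pi)-\hat J(\pi)|\le\frac1{1-\gamma}\Big(1+\frac\gamma{1-\gamma}\Big)\sqrt{M\mathcal E}=\frac{\sqrt{M\mathcal E}}{(1-\gamma)^2}=:\delta .$$

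In a deterministic world, $J^*$ is attained by an action sequence $\pi^*$ determined by $o_0$. The imagined process is Markov in $z$, so knowing $o_0$ gives no advantage there, and $\hat J(\hat\pi)\ge\hat J(\pi^*)$. Therefore $J(\hat\pi)\ge J^*-2\delta$. □

*Remark 1* (Accurate equilibria exist). Draw all logits independently from $\mathcal N(0,I_C)$. Let $b_0<1$ be the mean of $\sum_c\sqrt{p_cp'_c}$ for two independent distributions drawn this way. In Step 3 above, for $o\ne\hat o$, bound $P(z\mid a)$ below by the geometric mean of its terms for $o$ and $\hat o$. This shows that $P(\hat O\ne O)$ has expectation at most $|\mathcal O|b_0^K$. In a deterministic world some encoder thus has total loss $O(K|\mathcal O|b_0^K)+\lambda\chi$. The loss is nonnegative, so this encoder is an equilibrium with that tolerance.

### A.5 Detaching Is Necessary for This Guarantee

**Proposition 5 (Action-blind attached equilibria).** *Fix $C,\alpha,\lambda,\rho$ and $\gamma\in(0,1)$. There are deterministic two-action worlds, one for each $K$, with $M=4$, and tolerances $\varepsilon_K=O(2^{-\sqrt K})$, such that:*

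*(a) the regret at stop-gradient $\varepsilon_K$-equilibria of (2) tends to zero uniformly;*

*(b) some attached $\varepsilon_K$-equilibrium of (2) has action-independent predictions, and every policy on its codes has regret $\gamma\sqrt\alpha/(2(1-\gamma))$.*

*Proof.* Let $O=(T,U)$, where the background $T$ takes $N=2^{\lceil\sqrt K\rceil}$ values and $U$ is a bit. The next observation is $(T,U\oplus A)$ and the reward is $\sqrt\alpha\,U$. The initial and replay laws are uniform. Part (a) is Corollary 4 with $s=K^{1/3}$.

For (b), apply Remark 1 to the background alone. This gives an encoder $x$ depending only on $T$, with loss at most $\alpha/4+\varepsilon_K$, where $\alpha/4$ is the variance of the reward. Its predictions ignore the action. Under any policy on its codes $U_t$ stays uniform, whereas an optimal policy has $U_t=1$ for all $t\ge1$. This gives the stated regret.

It remains to show that after any change to one block, the attached loss is at least $\alpha/4$. Drop the regularizer and reveal $T$ to the head, which can only lower the loss. Given $T$, only the changed block carries information about $U$. Let $p^0,p^1$ be its two distributions, let $\Delta=\log p^1-\log p^0$, and let $w$ be the expected posterior variance of $U$. Then

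$$4w=\sum_c\frac{2p^0_cp^1_c}{p^0_c+p^1_c}\ge C\beta=\alpha,\qquad 1-4w=\sum_c\frac{p^0_c+p^1_c}2\tanh^2\frac{\Delta_c}2\le\frac{\|\Delta\|^2}4 .$$

The reward and the block's own next value contribute

$$w\big(\alpha+\|\Delta\|^2\big)\ \ge\ \frac\alpha4\Big(1-\frac{\|\Delta\|^2}4\Big)+\frac\alpha4\|\Delta\|^2\ \ge\ \frac\alpha4 .\qquad\square$$

## B The Exact Threshold: The Log Loss

Assume $C\ge3$ and $0<\kappa<\max_{p\ge\beta}\mathrm{KL}(p\|\nu)$. Write $X=x(O)$ and $X'=x(O')$. We use the standard bounds

$$\|p-p'\|^2\le\mathrm{KL}(p\|p')\le\|p-p'\|^2/\min_cp'_c. \tag{11}$$

Let $u$ be the posterior of $X$ given $(Z,A)$, and let $h=\sum_yu_y^2$. A posterior sample misses $X$ with probability $P_{\rm e}=\mathbb E[1-h]$.

For a fixed block $k$, let $v$ be the posterior of $X$ given $(Z_{-k},A)$, and let $p_y$ be the $k$-th distribution of the codeword $y$. Put

$$\bar p=\sum_yv_yp_y,\qquad h_k=\sum_yv_y^2,\qquad d_k=\|\bar p-\nu\|,\qquad \Gamma_k=\sum_y\frac{v_y^2\|p_y-\bar p\|^2}{1-v_y},$$

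where terms with $v_y=1$ are zero. By Cauchy–Schwarz,

$$\sum_yv_y^2\|p_y-\bar p\|\le\sqrt{(1-h_k)\Gamma_k}. \tag{12}$$

### B.1 Noise Limits the Influence of a Block

**Intuition.** Sampling noise already perturbs many blocks at once. A decoder whose loss has bounded variance therefore cannot depend strongly on each of them.

**Lemma 6 (Total influence).** *Every encoder satisfies $\sum_k\mathbb E\Gamma_k\le3\sqrt{K/\beta}$.*

*Proof.* Score a probability vector $w$ on codewords by $\Lambda(w,X)=-\sum_{y\ne X}\log(1-w_y)$. If $X\sim v$, the log-sum inequality shows that the expected score is minimized at $w=v$, with value $\Phi(v)=-\sum_y(1-v_y)\log(1-v_y)$.

In $\Lambda(u,X)$, the codewords with $u_y\le\frac12$ contribute at most $2\log2$. At most one other codeword exists, and its contribution has conditional second moment $(1-u_y)\log^2(1-u_y)\le1$. So $\mathbb E\Lambda(u,X)^2\le9$.

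Let $p_{\neg y}=(\bar p-v_yp_y)/(1-v_y)$. When $Z_k=c$, we have $1-u_y=(1-v_y)p_{\neg y,c}/\bar p_c$. By (11),

$$\Phi(v)-\mathbb E_{-k}\Phi(u)=\sum_y(1-v_y)\,\mathrm{KL}(p_{\neg y}\|\bar p)\ge\Gamma_k .$$

One way to predict without $Z_k$ is to substitute an independent uniform code for it and report $u$. The risk of this rule is at least $\mathbb E\Phi(v)$. Changing measure gives

$$\mathbb E\Gamma_k\le\mathbb E[\Lambda(u,X)\zeta_k],\qquad \zeta_k=\frac1{C\,x_k(O)_{Z_k}}-1 .$$

Given $O$, the $\zeta_k$ are independent and centered, with variance at most $1/\beta$. Sum over $k$ and apply Cauchy–Schwarz. □

### B.2 Errors Occur Only Near Capacity

**Intuition.** If the codeword is uncertain while one block is predictable from the others, relabeling that block at random makes it more informative. At an equilibrium the code is therefore nearly uniform on the error event. Codewords of low surprise cannot produce such a code.

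Let $\iota_X=-\log P(X\mid A)$ be the surprise of the codeword. It also satisfies (5).

**Lemma 7 (Decoding).** *At a stop-gradient $\varepsilon$-equilibrium of (3), for every $t>0$,*

$$P_{\rm e}\lesssim P(\iota_X>K\kappa-t)+\frac{\sqrt K+\varepsilon K}t .$$

*Proof. Step 1: relabeling.* For each codeword $y$, draw an independent uniform cyclic shift $\tau_y$ of the $C$ codes, and replace $p_y$ by $\tau_yp_y\in\mathcal W_\kappa$. The frozen target contains $X$, so $H(Z_k\mid Y,Z_{-k},A)=\log C-\kappa$ before and after the move. With $\tilde p=\sum_yv_y\tau_yp_y$, stability therefore gives

$$\mathbb E\big[\mathrm{KL}(\bar p\|\nu)-\mathrm{KL}(\tilde p\|\nu)\big]\le\varepsilon. \tag{13}$$

Compare both terms with $\hat p=\sum_yv_y\tau_y\bar p$. A random shift of a zero-sum vector has mean zero. By (11) and independence,

$$\mathbb E_\tau\big[\mathrm{KL}(\bar p\|\nu)-\mathrm{KL}(\hat p\|\nu)\big]=\mathbb E_\tau\sum_yv_y\mathrm{KL}(\tau_y\bar p\|\hat p)\ge d_k^2-\mathbb E_\tau\|\hat p-\nu\|^2=(1-h_k)d_k^2 .$$

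Next,

$$\mathrm{KL}(\tilde p\|\nu)-\mathrm{KL}(\hat p\|\nu)=\mathrm{KL}(\tilde p\|\hat p)+\sum_yv_y\big\langle\tau_y(p_y-\bar p),\log\hat p\big\rangle .$$

The first term has mean at most $\beta^{-1}\sum_yv_y^2\|p_y-\bar p\|^2\le\Gamma_k/\beta$.

For the sum, note that $\hat p^{(y)}=\hat p-v_y(\tau_y\bar p-\nu)$ is independent of $\tau_y$. Subtracting $\log\hat p^{(y)}$ in the $y$-th inner product leaves its mean unchanged, and $\|\log\hat p-\log\hat p^{(y)}\|\le v_yd_k/\beta$. By (12), the sum has mean at most

$$\frac{d_k}\beta\sqrt{(1-h_k)\Gamma_k}\le\frac12(1-h_k)d_k^2+\frac{\Gamma_k}{2\beta^2}.$$

Insert these bounds in (13), sum over $k$, and use Lemma 6:

$$\sum_k\mathbb E\big[(1-h_k)d_k^2\big]\lesssim\sqrt K+\varepsilon K. \tag{14}$$

*Step 2: the code given an error.* We may assume $P_{\rm e}>0$. Let $Q$ be the law of $(Z,A)$ tilted by $(1-h)/P_{\rm e}$. Fix $(Z_{-k},A)$, let $m_c$ be the value of $1-h$ when $Z_k=c$, and put $\bar m=\sum_c\bar p_cm_c$. Under $Q$, the conditional law of $Z_k$ is $Q_k(c)=\bar p_cm_c/\bar m$.

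We have $u_y=v_yp_{y,c}/\bar p_c\in[\beta v_y,v_y/\beta]$. This and Jensen's inequality give $\beta^2(1-h_k)\le\bar m\le1-h_k$. Also, by (12),

$$|m_c-(1-h_k)|\le\sum_y|u_y-v_y|(u_y+v_y)\le2\beta^{-2}\sqrt{(1-h_k)\Gamma_k}.$$

It follows that

$$\bar m\|Q_k-\nu\|^2\le2\bar md_k^2+\frac2{\bar m}\sum_c\bar p_c^2(m_c-\bar m)^2\lesssim(1-h_k)d_k^2+\Gamma_k .$$

The chain rule gives $H_Q(Z\mid A)\ge\sum_kH_Q(Z_k\mid Z_{-k},A)$. Combining this with (11), (14) and Lemma 6,

$$P_{\rm e}\,\mathrm{KL}\big(Q\,\|\,\nu^{\otimes K}\otimes Q_A\big)\le C\sum_k\mathbb E\big[\bar m\|Q_k-\nu\|^2\big]\lesssim\sqrt K+\varepsilon K. \tag{15}$$

*Step 3: counting.* Let $F=\{(z,a):P(z\mid a)\ge e^{t/2}C^{-K}\}$. For each $a$, its section has uniform measure at most $e^{-t/2}$. Data processing gives

$$\tfrac t2\,Q(F)\le\mathrm{KL}\big(Q\,\|\,\nu^{\otimes K}\otimes Q_A\big)+\log2 .$$

On the other hand, $P(Z\mid A)\ge e^{-\iota_X}q(Z\mid O)$. Given $O$, the variable $\log(C^Kq(Z\mid O))$ has mean $K\kappa$ and variance at most $KB^2$. Thus

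$$P(F^c)\le P(\iota_X>K\kappa-t)+2B\sqrt K/t .$$

Finally $P_{\rm e}\le P(F^c)+P_{\rm e}Q(F)$, and (15) completes the proof. □

### B.3 Main Result: Control Below Capacity, Failure Above

The optimal joint head supplies the decoder $P(X\mid Z,A)$ and the latent model $P(R,X'\mid X,A)$. Let $\hat Q$ be the optimal action-value function of that latent model. On a sampled code $z$, the agent $\hat\pi$ chooses an action maximizing

$$\tilde Q(z,a)=\mathbb E[\hat Q(X,a)\mid Z=z,A=a].$$

**Theorem 8 (Capacity threshold).** *Let $C\ge3$, $0<\kappa<\max_{p\ge\beta}\mathrm{KL}(p\|\nu)$, and $t>0$.*

*(a) In any world satisfying Assumption 1, every stop-gradient $\varepsilon$-equilibrium of (3) satisfies*

$$J^*-J(\hat\pi)\lesssim\frac{M\sqrt{|\mathcal A|}}{(1-\gamma)^2}\Big(P(\iota_X>K\kappa-t)+\frac{\sqrt K+\varepsilon K}t+\varepsilon\Big)^{1/2}.$$

*If $\log|\mathcal O|\le K\kappa-2t$, the probability in this bound is at most $e^{-t}$.*

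*(b) If $\log|\mathcal O|\ge K\kappa+2t$, then for every $\varepsilon>0$ there are a two-action world on $\mathcal O$, with $M=2$ and $(1-\gamma)J^*=1$, and a stop-gradient $\varepsilon$-equilibrium of (3) at which every policy on sampled codes satisfies*

$$(1-\gamma)J(\pi)\le\tfrac12+\tfrac12\big(KB^2/t^2+e^{-t}\big)^{1/2}.$$

*Proof of (a).* We first show that a small $P_{\rm e}$ makes every block dispensable. By convexity of KL and $1-h\ge\beta^2(1-h_k)$,

$$I(Y;Z_k\mid Z_{-k},A)=\mathbb E\sum_yv_y\mathrm{KL}(p_y\|\bar p)\le\mathbb E\sum_{y\ne y'}v_yv_{y'}\mathrm{KL}(p_y\|p_{y'})\lesssim P_{\rm e}.$$

Fix $w^0,w^1\in\mathcal W_\kappa$ with $\theta:=w^1_1-w^0_1>0$. Two permutations of one element will do. For any $b:\mathcal O\to\{0,1\}$, replace block $k$ by $w^{b(o)}$ and call its sample $Z'$. Given $X$, the code $Z_{-k}$ is independent of $(A,R,X',Z')$. The chain rule and stability give

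$$I(R,X';Z'\mid X,A)\le I(Y;Z'\mid Z_{-k},A)\lesssim P_{\rm e}+\varepsilon=:\eta. \tag{16}$$

Put $\hat V=\max_a\hat Q(\cdot,a)$ and $G=(1-\gamma)(R+\gamma\hat V(X'))\in[0,1]$. Define

$$\delta(O,A)=\mathbb E[G\mid O,A]-\mathbb E[G\mid X,A].$$

Then $\delta/(1-\gamma)$ is the Bellman residual of $\hat Q(x(\cdot),\cdot)$ in the real world. Fix an action $a$ and choose $b(o)=\mathbf 1\{\delta(o,a)>0\}$. Since $\mathbb E[\delta\mid X,A]=0$,

$$\mathrm{Cov}\big(G,\mathbf 1\{Z'=1\}\mid X,A=a\big)=\tfrac\theta2\,\mathbb E\big[|\delta|\mid X,A=a\big].$$

Pinsker's inequality bounds this covariance by the square root of the mutual information between $(R,X')$ and $Z'$ at the given $(X,a)$. By (16) and Cauchy–Schwarz, $\mathbb E[|\delta|\mathbf 1\{A=a\}]\lesssim\sqrt{P(A=a)\eta}$. Summing over $a$ gives $\mathbb E|\delta|\lesssim\sqrt{|\mathcal A|\eta}$.

For any policy $\pi$, telescoping along its real trajectory gives

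$$J(\pi)=\mathbb E\hat V(x(O_0))+\frac1{1-\gamma}\,\mathbb E_{d^\pi}\Big[\frac{\delta(O,A)}{1-\gamma}-\big(\hat V(X)-\hat Q(X,A)\big)\Big].$$

The gap $\hat V(X)-\hat Q(X,A)$ is always nonnegative. For $\hat\pi$ it is at most $\sum_a|\tilde Q(Z,a)-\hat Q(X,a)|$, whose expectation is at most $MP_{\rm e}/(1-\gamma)$ by (1). Applying the identity to an optimal policy and to $\hat\pi$,

$$J^*-J(\hat\pi)\le\frac{M\,(2\,\mathbb E|\delta|+P_{\rm e})}{(1-\gamma)^2}.$$

Lemma 7 and $P_{\rm e}\le\sqrt{P_{\rm e}}$ give the bound. The last assertion is (5) for $\iota_X$. □

*Proof of (b).* Let observations be independent and uniform at every step, and let replay actions be uniform on $\{-1,1\}$.

The compact set $\mathcal W_\kappa$ has no isolated points. Indeed, $\mathrm{KL}(\cdot\|\nu)$ is strictly convex, so on $\{p\ge\beta\}$ it has local extrema only at $\nu$ and the vertices. It thus takes values on both sides of $\kappa$ in every small punctured ball about a point of $\mathcal W_\kappa$. Such punctured balls are connected when $C\ge3$.

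We can therefore perturb a minimizer of $H(O\mid Z)$ to an injective encoder $x$ that is within $\varepsilon$ of the minimum. Its frozen target determines $O$. For every competing encoder, the loss (3) is then its $H(O\mid Z)$ plus a constant. So $x$ is a stop-gradient $\varepsilon$-equilibrium whatever the rewards are.

We next apply the usual strong-converse argument. By Chebyshev's inequality, $C^Kq(Z\mid O)>e^{K\kappa+t}$ has probability at most $KB^2/t^2$. Hence

$$\mathbb Eh\le\frac{KB^2}{t^2}+\sum_{z,o}\frac{e^{K\kappa+t}}{|\mathcal O|\,C^K}\,u_{x(o)}(z)\le\frac{KB^2}{t^2}+e^{-t}.$$

Give reward $\mathbf 1\{a=\xi_o\}$, with independent uniform signs $\xi_o$. Past codes are independent of the current observation, so the best expected reward per step is $\frac12+\frac12\mathbb E\big|\sum_ou_{x(o)}\xi_o\big|$. Its mean over $\xi$ is at most $\frac12+\frac12\sqrt{\mathbb Eh}$. Some choice of signs satisfies this bound. □

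### B.4 Complements

*Remark 2* (Existence). The construction in part (b), applied to $H(O\mid Z,A)$, gives stop-gradient $\varepsilon$-equilibria of (3) in every world and for every $\varepsilon>0$. For an injective encoder, the target amounts to identifying the observation. Part (a) also covers non-injective equilibria, and counts only the surprise of what they encode.

*Remark 3* (Scope). Theorem 3 holds in stochastic worlds, where it controls the conditional mean of the target. Corollary 4 uses determinism to turn that mean into a faithful rollout. The exact threshold is proved only for (3), which has a joint head and includes the current codeword in its target. We do not know whether the logarithmic factor in the width for (2) can be removed.
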